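\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Sph}{\mathbb S^2}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nz}[1]{\|#1\|_{\mathbb Z}}

\begin{document}
\title{The Coherence Threshold of Fibonacci and Lattice Sampling on the Sphere and the Rotation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the torus, an undersampled lattice is useless for compressed sensing because of aliasing. We ask whether the same holds on the sphere and the rotation group, and show that it does not. Consider $m$ samples that are equispaced in the cosine of the elevation and whose other angles advance by constant steps. For the first $N$ spherical harmonics, the mutual coherence of every such pattern tends to one if $m/N^{3/4}\to0$, whereas the coherence of the standard Fibonacci pattern tends to zero if $m/N^{3/4}\to\infty$. Its exact order is $(N^{3/4}/m)^{1/3}$ for $N^{3/4}\le m\le N^{6/7}$. For Wigner D-functions the threshold is $N^{5/6}$. An explicit lattice attains it, and the super-Fibonacci pattern attains it up to a factor $N^{o(1)}$. These regular patterns therefore allow uniform sparse recovery from $o(N)$ samples, without randomness or optimization. The main tool is a decay estimate for the Fourier transform of a product of two Wigner d-functions, uniform in all six indices.
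\end{abstract}

\section{Introduction}

Fields on the sphere $\Sph$ and the rotation group $\SO$ are usually measured on regular sampling patterns, while guarantees for recovering their sparse expansions are usually proved for random ones. Bangun, Behboodi and Mathar \cite{BBM} studied this mismatch through the mutual coherence of the sensing matrix. They proved that certain symmetric choices of the azimuth produce parallel columns. They then fixed samples equispaced in $\cos\theta$ and found good azimuths by a numerical search. One of their benchmarks is the Fibonacci pattern \cite{SP}. It is also equispaced in $\cos\theta$, but its azimuth simply advances by the golden angle. Its coherence stays above $0.5$ in their experiment with $N=100$ harmonics \cite[Fig.~2]{BBM}.

Can a pattern as rigid as this become incoherent with $m=o(N)$ samples, and if so, how many does it need? Fourier analysis on the torus suggests that it cannot. There, each column of the sensing matrix of a lattice is a pure tone $p\mapsto e^{2\pi\ii px}$. Two of the $N$ frequencies $x$ lie within $1/N$ of each other modulo one, so the coherence tends to one whenever $m=o(N)$.

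On $\Sph$ and $\SO$ the basis functions are chirps in the variable $\cos\theta$. Aliasing shifts their local frequency by a constant, and a sufficiently shifted chirp resembles no basis function. We show that this effect saves exactly a factor $\sqrt B$ in the number of samples, where $B$ is the bandwidth.

\subsection{Related Works}

Up to logarithmic factors, $sN^{1/4}$ random samples recover $s$-sparse expansions on $\Sph$ \cite{RW}. This was improved to $sN^{1/6}$ in \cite{BDWZ}, and the same count holds on $\SO$ \cite{BBM}. Valdez, Yuffa and Wakin \cite{VYW} use random subsets of an equiangular grid. Random patterns need fewer samples than the lattices studied here, but their analysis does not apply to a prescribed regular pattern.

For spiral patterns \cite{ACK,HNE} and optimized patterns \cite{BBM,BC}, the evidence for sparse recovery is numerical. The closest theorem is in \cite{BBM2}. For equispaced elevations and $m\ge (B+2)^2/10+1$, it identifies the largest unnormalized inner product among columns of \emph{equal} orders, which bounds the coherence from below. Aliasing occurs between columns of different orders. We know of no earlier proof that any of the standard regular patterns has vanishing coherence with $m=o(N)$.

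That chirps reduce coherence is the idea behind spread spectrum sensing \cite{PVGW}, where the modulation is added to the measurement. Here the basis itself supplies it. Uniform pointwise bounds for the relevant special functions are given in \cite{HS,CCM}. Fourier transforms of products of Laguerre functions with a common parameter are estimated in \cite{KKT}. We need two functions with unrelated parameters. Our proof uses the Liouville--Green transformation \cite{Olver} and the sublevel set approach to van der Corput's lemma \cite{CCW}.

\subsection{Summary of Contributions}

\begin{itemize}
\item We locate the coherence threshold of lattice patterns at $m\asymp N/\sqrt B$. This is $N^{3/4}$ on $\Sph$ and $N^{5/6}$ on $\SO$ (Theorem~\ref{thm:threshold}).
\item We find the exact order of the coherence of the Fibonacci pattern in a polynomial range above the threshold, and deduce a recovery guarantee (Theorem~\ref{thm:fib}, Corollary~\ref{cor:rec}). Theorem~\ref{thm:super} is the counterpart on $\SO$.
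\item We prove a uniform Fourier decay estimate for products of Wigner d-functions, with optimal exponents $1/6$ and $1/10$ (Theorem~\ref{thm:decay}).
\item We show that the Saff--Kuijlaars spiral, which has the same elevations, remains coherent for all large $m\le N/4$ (Proposition~\ref{prop:spiral}).
\end{itemize}

\subsection{Notation}

We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Constants are absolute unless stated otherwise. The norm of $L^2(-1,1)$ is $\|\cdot\|$, the distance from $x$ to the nearest integer is $\nz{x}$, and $\Var$ is total variation. Throughout, $z=\cos\theta$, $\sigma=1-z^2$ and $\cD=\sigma\,\mathrm d/\mathrm dz$.

\section{Definitions and Backgrounds}

\subsection{Spherical Harmonics and Wigner D-functions}

For integers $|k|,|n|\le l$, the normalized Wigner D-function is
\[
\mathrm D_l^{k,n}(\theta,\phi,\chi)=\frac1{2\pi}e^{-\ii k\phi}\,u_l^{k,n}(\cos\theta)\,e^{-\ii n\chi},
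\qquad u_l^{k,n}=\sqrt{l+\tfrac12}\;\mathrm d_l^{k,n}.
\]
Spherical harmonics are the case $n=0$, up to constant factors and the sign of $k$. The number of functions with $l<B$ is $N=B^2$ on $\Sph$ and $N=B(4B^2-1)/3$ on $\SO$.

We use the following classical facts \cite{Edmonds,Szego}. For fixed $k,n$, the functions $u=u_l^{k,n}$ form a real orthonormal basis of $L^2(-1,1)$. Each equals $(1-z)^{|k-n|/2}(1+z)^{|k+n|/2}$ times a polynomial of degree $l-\max(|k|,|n|)$, so $\cD u\to0$ at $\pm1$. Moreover $u^2\le l+\frac12$, and $u(\cos\theta)$ agrees on $[0,\pi]$ with an even or odd trigonometric polynomial of degree at most $l$. Finally, with $\lambda=\sqrt{l(l+1)}$,
\begin{equation}\label{eq:H}
\cH_{k,n}u:=-(\sigma u')'+\Big(k^2+\frac{(n-kz)^2}{\sigma}\Big)u=\lambda^2u .
\end{equation}
The operator is symmetric in $k$ and $n$. For $l\ge1$, define the \emph{center} and the \emph{radius} of $u$ by
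\[
c=\frac{kn}{\lambda^2},\qquad a=\sqrt{(1-k^2/\lambda^2)(1-n^2/\lambda^2)} .
\]
For $l=0$ put $c=0$ and $a=1$. Then \eqref{eq:H} becomes
\begin{equation}\label{eq:ode}
\cD^2u+Qu=0,\qquad Q(z)=\lambda^2\big(a^2-(z-c)^2\big).
\end{equation}
Since $Q(\pm1)=-(k\mp n)^2\le0$, we have $[c-a,c+a]\subset[-1,1]$.

\begin{lemma}\label{lem:basic}
Let $u=u_l^{k,n}$ with $l<B$, and put $\|u\|_*^2=\int_0^\pi u(\cos\theta)^2\dd\theta$. Then:
\begin{enumerate}
\item[(i)] $1-|c|\ge\frac1{l+1}$, \ $a^2\ge\frac{1-|c|}{l+1}$, \ and \ $\big||k|-|n|\big|\le B(1-|c|)$;
\item[(ii)] $\|(z-c)u\|\lesssim a$ and $\|\cD u\|\lesssim\lambda a$;
\item[(iii)] $1\le\|u\|_*^2\lesssim\sqrt B$, and $\|u\|_*^2\le\lambda/|k|$ if $n=0\ne k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The case $l=0$ is clear. Otherwise let $x\ge y$ be the numbers $|k|/\lambda$ and $|n|/\lambda$ in decreasing order. Part (i) follows from $1-y^2\ge1-xy\ge1-x^2\ge1/(l+1)$ and $x-y\le1-xy$.

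Multiplying \eqref{eq:ode} by $u$ and integrating by parts gives
\[
\|\cD u\|^2+\lambda^2\|(z-c)u\|^2=\lambda^2a^2+\int(3z^2-1)u^2\dd z\le\lambda^2a^2+2 .
\]
By (i), $\lambda^2a^2\ge1/2$, and (ii) follows.

For (iii), the lower bound follows from $\sin\theta\le1$. For the first upper bound, use $u^2\le B$ when $\theta$ is within $B^{-1/2}$ of a pole, and $\sin\theta\gtrsim B^{-1/2}$ elsewhere. If $n=0$, then \eqref{eq:H} gives $k^2\int u^2/\sigma\le\lambda^2$, and the Cauchy--Schwarz inequality gives the last bound.
\end{proof}

\subsection{Lattice Sampling Patterns}

\begin{definition}
Let $m\ge2$ and $M\in\{m-1,m\}$. The \emph{lattice pattern} with steps $\alpha,\beta\in\mathbb R$ consists of the points
\[
\cos\theta_p=z_p=\frac{2p-m-1}{M},\qquad\phi_p=2\pi p\alpha,\qquad\chi_p=2\pi p\beta,\qquad 1\le p\le m .
\]
On $\Sph$ we omit $\chi_p$ and $\beta$.
\end{definition}

The choice $M=m-1$ gives the equispaced elevations of \cite{BBM}, and $M=m$ gives the midpoint version. Our results hold for both. The \emph{Fibonacci pattern} has $\alpha=(\sqrt5-1)/2$. This number is \emph{badly approximable}, meaning that $\inf_{q\ge1}q\nz{q\alpha}>0$. In suitable Euler angles, the \emph{super-Fibonacci pattern} of Alexa \cite{Alexa} has steps $1/\tau\pm1/\sqrt2$, where $\tau>0$ solves $\tau^4=\tau+4$. As $\tau$ has degree four, these steps and $1$ are linearly independent over $\mathbb Q$.

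The sensing matrix $\mathbf A\in\mathbb C^{m\times N}$ has one column of samples for each basis function with $l<B$. Its mutual coherence is
\[
\mu=\max_{i\ne j}\frac{|\langle\mathbf a_i,\mathbf a_j\rangle|}{\|\mathbf a_i\|_2\|\mathbf a_j\|_2},
\]
where a quotient involving a zero column is read as $1$. Constant offsets in $\phi_p$ and $\chi_p$ do not change $\mu$.

\section{Coherence and Recovery Guarantees for Lattice Patterns}

Put $T=N/\sqrt B$. Thus $T=N^{3/4}$ on $\Sph$ and $T\asymp N^{5/6}$ on $\SO$.

\begin{theorem}[Threshold]\label{thm:threshold}
The following hold on both $\Sph$ and $\SO$.
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ there is $\gamma>0$ such that every lattice pattern with $m\le\gamma T$ has $\mu\ge1-\varepsilon$.
\item[(b)] The lattice pattern with $\alpha=1/(10B)$ and $\beta=\sqrt2/(10B)$ satisfies
\begin{equation}\label{eq:upper}
\mu\lesssim\Big(\frac Tm\Big)^{1/3}+\Big(\frac N{mB}\Big)^{1/10}.
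\end{equation}
\end{enumerate}
In particular, the smallest coherence of a lattice pattern tends to $1$ if $m/T\to0$, and to $0$ if $m/T\to\infty$.
\end{theorem}

The steps in (b) depend on the bandwidth. The next two theorems concern fixed steps, and their constants may depend on the steps.

\begin{theorem}[Fibonacci pattern]\label{thm:fib}
Consider a lattice pattern on $\Sph$ with badly approximable $\alpha$.
\begin{enumerate}
\item[(a)] For all $m$ and $B$, \ $\mu\lesssim(N^{3/4}/m)^{1/3}+(N^{1/2}/m)^{1/10}$.
\item[(b)] If $B$ is large and $N^{3/4}\le m\le N^{6/7}$, then $\mu\asymp(N^{3/4}/m)^{1/3}$.
\item[(c)] There are infinitely many pairs $(B,m)$ with $N\lesssim m\le N/2$ and $\mu\asymp(N^{1/2}/m)^{1/10}\asymp N^{-1/20}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Super-Fibonacci pattern]\label{thm:super}
Consider a lattice pattern on $\SO$ with algebraic steps such that $1,\alpha,\beta$ are linearly independent over $\mathbb Q$. For every $\varepsilon>0$,
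\[
\mu\le C_\varepsilon N^\varepsilon\big[(N^{5/6}/m)^{1/3}+(N^{2/3}/m)^{1/10}\big].
\]
Moreover, $\mu=(N^{5/6}/m)^{1/3}N^{o(1)}$ uniformly for $N^{5/6}\le m\le N^{19/21}$.
\end{theorem}

A matrix with unit columns has restricted isometry constant $\delta_{2s}\le(2s-1)\mu$. If $\delta_{2s}\le1/2$, basis pursuit recovers all $s$-sparse vectors, stably and robustly \cite[Chapter~6]{FR}. Theorem~\ref{thm:fib}(a) therefore gives the following.

\begin{corollary}\label{cor:rec}
If $m\ge C(s^3N^{3/4}+s^{10}N^{1/2})$, the column-normalized sensing matrix of the Fibonacci pattern has $\delta_{2s}\le1/2$. Basis pursuit with this matrix then recovers every $s$-sparse spherical harmonic expansion.
\end{corollary}

The required number of samples is $o(N)$ for $s=o(N^{1/20})$. On $\SO$, the pattern of Theorem~\ref{thm:threshold}(b) has the same property for $m\ge C(s^3N^{5/6}+s^{10}N^{2/3})$. Conversely, $\delta_2=\mu$ for unit columns. So for $m=o(T)$, no lattice pattern allows uniformly noise-robust recovery, even of $1$-sparse vectors.

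\section{Coherence Analysis using Oscillatory Integrals}

Consider two columns, with elevation functions $u_i=u_{l_i}^{k_i,n_i}$, centers $c_i$ and radii $a_i$. Put $(q,r)=(k_2-k_1,n_2-n_1)$, so that $r=0$ on $\Sph$. Define the \emph{aliasing frequency} $\xi(q,r)$ and the integral $\cI$ by
\[
\xi(q,r)=\pi M\nz{q\alpha+r\beta},\qquad \cI(\xi)=\Big|\int_{-1}^1u_1(z)u_2(z)e^{\ii\xi z}\dd z\Big| .
\]
Note that $\cI$ is even and at most $1$.

\begin{lemma}\label{lem:disc}
Let $\rho$ be the modulus of the normalized inner product of the two columns. With $\xi=\xi(q,r)$ and $\Delta=\frac Bm\max_i\|u_i\|_*^2\lesssim B^{3/2}/m$, we have
\[
\cI(\xi)-C\Delta\le\rho\le\frac\pi2\cI(\xi)+C\Delta .
\]
\end{lemma}

\begin{proof}
Extend $g=u_1u_2$ by zero to $\mathbb R$. After scaling all columns by a common constant, their inner product has modulus $|\frac2M\sum_pg(z_p)e^{\ii\xi z_p}|$. The cells $[z_p-1/M,z_p+1/M]$ cover $[-1,1]$. The integral of $e^{\ii\xi z}$ over the $p$th cell is $\frac2M\vartheta e^{\ii\xi z_p}$, where $\vartheta=\sin(\xi/M)/(\xi/M)\in[2/\pi,1]$. Hence
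\[
\Big|\int ge^{\ii\xi z}\dd z-\frac{2\vartheta}M\sum_pg(z_p)e^{\ii\xi z_p}\Big|\le\frac2M\Var g .
\]
By Parseval's identity, the $L^2(0,\pi)$ norm of $\partial_\theta u_i(\cos\theta)$ is at most $B\|u_i\|_*$. Including the jumps at $\pm1$, we get $\Var g\le2B+2B\|u_1\|_*\|u_2\|_*$. The error is therefore $O(\Delta)$.

The same estimate with $g=u_i^2$ and $\xi=0$ shows that the squared column norms are $1+O(\Delta)$. This proves the lemma when $\Delta$ is small, and otherwise it is trivial.
\end{proof}

The next theorem is the main estimate of the paper.

\begin{theorem}[Uniform Fourier decay]\label{thm:decay}
Let $l_1,l_2<B$ and $\omega=\max\{1-|c_1|,\,1-|c_2|,\,|c_1-c_2|\}$. For all $\xi>0$,
\[
\cI(\xi)\lesssim\Big(\frac{B}{\omega^2\xi^2}\Big)^{1/6}+(\omega\xi)^{-1/10}.
\]
For spherical harmonics, $\omega=1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

This reduces upper bounds on the coherence to a Diophantine condition on the steps.

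\begin{proposition}\label{prop:crit}
Let $X>0$. On $\Sph$, assume that $\xi(q,0)\ge X$ for $0<|q|<2B$. On $\SO$, assume that
\[
\xi(q,r)\,\big(1+\big||q|-|r|\big|\big)\ge BX\qquad\text{for all }(q,r)\ne(0,0)\text{ with }|q|,|r|<2B .
\]
Then $\mu\lesssim(B/X^2)^{1/6}+X^{-1/10}+B^{3/2}/m$.
\end{proposition}

\begin{proof}
Distinct columns with $(q,r)=(0,0)$ have $\cI(0)=0$ by orthogonality. By Lemma~\ref{lem:disc} and Theorem~\ref{thm:decay}, it suffices to show that $\omega\xi\gtrsim X$ for all other pairs. This is immediate on $\Sph$.

On $\SO$ we need $1+||q|-|r||\lesssim B\omega$. Lemma~\ref{lem:basic}(i) gives $B\omega\ge1$. If $c_1c_2\le0$, then $\omega\ge1/2$ and we are done. If $c_1,c_2>0$, then $k_i$ and $n_i$ have the same sign. Lemma~\ref{lem:basic}(i) then gives $|k_i-n_i|\le B\omega$, so $|q-r|\le2B\omega$. If $c_1,c_2<0$, we obtain $|q+r|\le2B\omega$ in the same way.
\end{proof}

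\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:threshold}--\ref{thm:super}]
We may assume $m\ge T$, so that $B^{3/2}/m\le(T/m)^{1/3}$. If Proposition~\ref{prop:crit} applies with $X\gtrsim mB/N$, it yields \eqref{eq:upper}.

On $\Sph$, both $\alpha=1/(10B)$ and any badly approximable $\alpha$ satisfy $\nz{q\alpha}\gtrsim1/B$ for $0<|q|<2B$. So we can take $X\gtrsim m/B$.

On $\SO$, the steps of Theorem~\ref{thm:threshold}(b) give $\nz{q\alpha+r\beta}=|q+\sqrt2r|/(10B)$ for $|q|,|r|<2B$. Suppose that $0<|q+\sqrt2r|<1/10$. Then $r\ne0$ and $||q|-|r||\gtrsim|r|$. Also $|q+\sqrt2r|\ge1/|q-\sqrt2r|\ge1/(3|r|)$. Thus $|q+\sqrt2r|(1+||q|-|r||)\gtrsim1$ for every nonzero pair, and we can take $X\gtrsim m/B^2$.

For Theorem~\ref{thm:super} we use the theorems of Roth and Schmidt \cite{Schmidt}. If $\alpha',\beta'$ are real algebraic numbers and $1,\alpha',\beta'$ are linearly independent over $\mathbb Q$, then
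\begin{equation}\label{eq:schmidt}
\nz{x\alpha'+y\beta'}\gtrsim_\varepsilon\big(\max(1,|x|)\max(1,|y|)\big)^{-1-\varepsilon}\qquad\text{for }(x,y)\in\mathbb Z^2\setminus\{0\}.
\end{equation}
Take $\alpha'=(\alpha+\beta)/2$, $\beta'=(\alpha-\beta)/2$ and $(x,y)=(q+r,q-r)$. Then $x\alpha'+y\beta'=q\alpha+r\beta$ and $\min(|x|,|y|)=||q|-|r||$. So we can take $X\gtrsim_\varepsilon mB^{-2-2\varepsilon}$.
\end{proof}

\section{Lower Bounds on the Coherence}

Let $4\le L\le B$. Dirichlet's theorem provides a nonzero integer pair, with $r=0$ on $\Sph$, such that
\begin{equation}\label{eq:dirichlet}
|q|,|r|\le B/L,\qquad\xi(q,r)\lesssim L^2mB/N .
\end{equation}
Changing the sign of the pair, and exchanging the roles of $k$ and $n$ if necessary, we may assume $q\ge|r|$.

In each construction below, the first column has $l_1=k_1$. Its radius is then at most $k_1^{-1/2}$, and Lemma~\ref{lem:basic}(ii) gives
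\begin{equation}\label{eq:narrow}
\|(z-c_1)u_1\|\lesssim k_1^{-1/2},\qquad\|\cD u_1\|\lesssim k_1^{1/2}.
\end{equation}

\subsection{Below the Threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}(a)]
Take $(q,r)$ from \eqref{eq:dirichlet} and put $j=\lfloor B/(2q)\rfloor\ge L/4$. Choose
\[
(l_1,k_1,n_1)=j\,(q,q,r),\qquad(l_2,k_2,n_2)=(j+1)(q,q,r).
\]
Both degrees lie in $[B/4,3B/4]$. Up to sign, $u_1$ and $u_2$ are the normalizations of $g^j$ and $g^{j+1}$, where $g=(1+z)^{b_+}(1-z)^{b_-}$ and $b_\pm=(q\pm r)/2$.

Up to an affine function of $t$, the function $\Psi(t)=\log\int g^t\dd z$ equals
\[
\log\Gamma(b_+t+1)+\log\Gamma(b_-t+1)-\log\Gamma(qt+2).
\]
Since $1/x\le(\log\Gamma)''(x)\le1/(x-1)$ for $x>1$, we get $t^2\Psi''(t)\le qt-(qt)^2/(qt+2)\le2$. Therefore
\[
\cI(0)=\exp\Big(\Psi(2j+1)-\tfrac12\Psi(2j)-\tfrac12\Psi(2j+2)\Big)\ge1-\frac1{4j^2}.
\]
The inequality $|e^{\ii\xi(z-c_1)}-1|\le\xi|z-c_1|$ and \eqref{eq:narrow} give $\cI(\xi)\ge\cI(0)-C\xi/\sqrt B$. By Lemma~\ref{lem:basic}(iii), $\Delta\lesssim B^{-1/2}T/m$ on both $\Sph$ and $\SO$. Lemma~\ref{lem:disc} now yields
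\begin{equation}\label{eq:low}
\mu\ge1-C\Big(\frac1{L^2}+L^2\,\frac mT+\frac1{\sqrt B}\,\frac Tm\Big).
\end{equation}

Choose $L$ and then $\gamma_1$ so that $C(L^{-2}+L^2\gamma_1)\le\varepsilon/2$, and suppose that $m\le\gamma_1T$. For a fixed pattern, lowering $B$ removes columns and cannot increase $\mu$. We may thus replace $B$ by the least bandwidth for which $m\le\gamma_1T$. If $m$ exceeds some $m_0(\varepsilon)$, this bandwidth is large and $T/m\le2/\gamma_1$. Then \eqref{eq:low} gives $\mu\ge1-\varepsilon$.

Finally let $m\le m_0$. By compactness, any sufficiently large family of unit vectors in $\mathbb C^{m_0}$ has coherence at least $1-\varepsilon$. The condition $m\le\gamma T$ forces $N\ge2/\gamma$, so a small enough $\gamma\le\gamma_1$ covers this case too.
\end{proof}

\subsection{Above the Threshold}

We show that a modulated narrow function is almost an eigenfunction of a second operator $\cH_{k_2,n_2}$. It must then correlate with one of a few true eigenfunctions.

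\begin{lemma}\label{lem:quasi}
Let $|n_1|+4\le k_1\le k_2\le B/2$, $|n_2|\le k_2$ and $0\le\xi\le B/2$. Put $u_1=u_{k_1}^{k_1,n_1}$ and $V_i=(n_i-k_iz)^2/\sigma$. Suppose that for some real $t\le\xi^2$,
\[
k_2+\xi\sqrt{k_1}+\|(V_2-V_1+\xi^2\sigma-t)u_1\|\le W .
\]
If $W/B^2$ is sufficiently small, then $\cI(\xi)\gtrsim\sqrt{k_2/W}$ for some $u_2=u_l^{k_2,n_2}$ with $l<B$.
\end{lemma}

\begin{proof}
Let $g=e^{\ii\xi z}u_1$. By \eqref{eq:H},
\[
e^{-\ii\xi z}\cH_{k_2,n_2}g=(k_2^2+k_1+V_2-V_1+\xi^2\sigma)u_1-2\ii\xi(\cD u_1-zu_1).
\]
With $E=k_2^2+k_1+t$, the bound \eqref{eq:narrow} gives $\|(\cH_{k_2,n_2}-E)g\|\le CW$. Let $g_l$ be the coefficients of $g$ in the basis $u_l^{k_2,n_2}$. Since $u_1=O(\sigma^2)$, integration by parts produces no boundary terms, and
\[
\sum_l\big(l(l+1)-E\big)^2|g_l|^2\le C^2W^2,\qquad\sum_l|g_l|^2=1 .
\]
Hence the degrees with $|l(l+1)-E|\le2CW$ carry at least $3/4$ of the second sum. They satisfy $l<B$, because $E+2CW\le B^2$. Consecutive eigenvalues differ by at least $2k_2$, so there are $O(W/k_2)$ such degrees. One of them has $|g_l|^2\gtrsim k_2/W$.
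\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}(b) and of the second claim of Theorem~\ref{thm:super}]
In the stated ranges, the first term of the upper bound dominates. It remains to prove the matching lower bound.

Apply \eqref{eq:dirichlet} with $L=4$ and put $X=CmB/N$. For a suitable $C$ we have $\xi=\xi(q,r)\le X$ and $\sqrt B\le X\lesssim B^{5/7}$. Moreover
\[
q-|r|\ge B/R ,
\]
where $R=O(1)$ on $\Sph$ because $\alpha$ is badly approximable, and $R=B^{o(1)}$ on $\SO$ by \eqref{eq:schmidt}.

Let $\zeta=r/q$, so that $1-|\zeta|\ge4/R$. Let $k_1=\lfloor\frac14(B^2/X)^{2/3}\rfloor$, let $n_1$ be an integer nearest to $\zeta k_1$, and put $(k_2,n_2)=(k_1+q,n_1+r)$. For large $B$,
\[
X\le k_1\le B/4,\qquad k_1-|n_1|\ge k_1/R\ge4,\qquad B/R\le k_2\le B/2 .
\]
Since $|n_i-\zeta k_i|\le1/2$, we have $V_i\lesssim(B^2(z-\zeta)^2+1)/\sigma$.

Under the measure $u_1^2\dd z$, the variable $(1+z)/2$ has the beta distribution with parameters $k_1\pm n_1+1$. Multiplying this density by $\sigma^{-2}$ gives $O(R^2)$ times the beta density with both parameters lowered by two. Under the latter, $z$ has mean $\zeta+O(1/k_1)$ and fourth central moment $O(k_1^{-2})$. Hence $\|V_iu_1\|\lesssim RB^2/k_1$.

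Take $t=\xi^2(1-\zeta^2)$. Since $c_1=\zeta+O(1/k_1)$, \eqref{eq:narrow} gives $\|(\xi^2\sigma-t)u_1\|\lesssim X^2/\sqrt{k_1}\le X\sqrt{k_1}$. Lemma~\ref{lem:quasi} thus applies with $W\asymp R(BX)^{2/3}=o(B^2)$. It yields a second column with
\[
\cI(\xi)\gtrsim R^{-1}(B/X^2)^{1/6}\asymp R^{-1}(T/m)^{1/3}.
\]
The right side is $\gtrsim R^{-1}B^{-1/14}$, while Lemma~\ref{lem:basic}(iii) gives $\Delta\lesssim B^{-1/2}$ on both spaces. Lemma~\ref{lem:disc} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fib}(c)]
There are infinitely many $q$ with $\nz{q\alpha}\asymp1/q$. For such $q$, let $M$ be an integer nearest to $q/(\pi\nz{q\alpha})$. Then $m\asymp q^2$ and $\xi=\xi(q,0)=q+O(1)$. Put $B=Lq$, with a fixed integer $L\ge4$ large enough that $m\le N/2$.

Take $n_1=n_2=0$, $k_1=\lfloor q^{2/5}\rfloor$, $k_2=k_1+q$ and $t=\xi^2$. Then
\[
V_2-V_1+\xi^2\sigma-t=(k_2^2-k_1^2-\xi^2)z^2+(k_2^2-k_1^2)z^4/\sigma .
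\]
The first coefficient is only $O(qk_1)$. As $u_1$ is proportional to $\sigma^{k_1/2}$, we have $\|z^2u_1\|\lesssim k_1^{-1}$ and $\|z^4u_1/\sigma\|\lesssim k_1^{-2}$. Lemma~\ref{lem:quasi} applies with $W\asymp q^{6/5}$ and gives $\cI(\xi)\gtrsim q^{-1/10}$. Since $\Delta\lesssim q^{-1/2}$, we obtain $\mu\gtrsim N^{-1/20}$. Part (a) gives the reverse inequality.
\end{proof}

These two constructions also show that neither exponent in Theorem~\ref{thm:decay} can be increased.

\subsection{Comparison with the Spiral Pattern}

The spiral of Saff and Kuijlaars \cite{SK} is another benchmark in \cite{BBM}. It has the elevations $z_p$ with $M=m-1$. Its azimuths are $\phi_1=\phi_m=0$ and $\phi_p=\phi_{p-1}+3.6/(\sqrt m\sin\theta_p)$ otherwise. They are essentially linear in $\theta$, and in that variable the harmonics of low order are not chirps.

\begin{proposition}\label{prop:spiral}
For all sufficiently large $m$ and all $N=B^2\ge4m$, the spiral pattern has $\mu\ge0.6$.
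\end{proposition}

\begin{proof}
Put $\nu=1.8(m-1)/\sqrt m$ and $l=\lfloor\nu\rfloor<B$, so that $t=l+\frac12-\nu$ satisfies $|t|\le\frac12$. We compare the constant column with the column of degree $l$ and order $1$. The proof of Lemma~\ref{lem:disc}, with bandwidth $l+1$, shows that both have scaled norm $1+o(1)$.

Fix $\eta>0$. By the Cauchy--Schwarz inequality, the samples with $|z_p|>1-\eta$ contribute $O(\sqrt\eta)+o(1)$ to the inner product. For the other samples, $\phi_p-\phi_{p-1}=-\nu(\theta_p-\theta_{p-1})+O_\eta(m^{-3/2})$. So $\phi_p+\nu\theta_p$ is constant on them up to $o(1)$. In the same range, Darboux's formula \cite[Theorem~8.21.8]{Szego} gives
\[
u_l^{1,0}(\cos\theta)=\pm\sqrt{\frac2{\pi\sin\theta}}\cos\Big(\big(l+\tfrac12\big)\theta+\frac\pi4\Big)+o(1).
\]
The resulting summand has derivative $O_\eta(\sqrt m)$, so we may replace the sum by an integral. The term of frequency $l+\frac12+\nu$ tends to zero by the Riemann--Lebesgue lemma. Letting $\eta\to0$ slowly, we find
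\[
\mu\ge\frac1{2\sqrt\pi}\int_{-\pi/2}^{\pi/2}\sqrt{\cos x}\,\cos(tx)\dd x-o(1).
\]
Now $\cos(tx)\ge\cos(x/2)$. By Chebyshev's integral inequality, the integral is at least $\frac{2\sqrt2}\pi\int_{-\pi/2}^{\pi/2}\sqrt{\cos x}\dd x>2.15$. Finally, $2.15/(2\sqrt\pi)>0.6$.
\end{proof}

\section{Conclusion and Future Works}

Lattice patterns on the sphere and the rotation group can be incoherent with far fewer than $N$ samples. The transition occurs at $N/\sqrt B$ samples, and the ordinary Fibonacci pattern attains it. Our results are asymptotic. We have not estimated the constants, and we do not claim that lattices compete with optimized patterns at small bandwidths.

Three questions remain open. We have not determined the coherence of the Fibonacci pattern for every $m$ between $N^{6/7}$ and $N$. Steps that depend on $B$ may improve the exponent $1/3$, although they cannot move the threshold. Finally, arguments that go beyond coherence may give a better dependence on $s$ than Corollary~\ref{cor:rec}.

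\appendix
\section{Proof of Theorem~\ref{thm:decay}}\label{app}

The Liouville--Green approximation is inaccurate when $u$ has few zeros. We therefore use an exact decomposition of $u$ into pieces with explicit phases and amplitudes of bounded variation.

\subsection{Decomposition into Atoms}

For an interval $J=[c-a,c+a]\subset[-1,1]$, put $f(z)=\sqrt{a^2-(z-c)^2}$. An \emph{atom} on $J$ with \emph{rate} $\kappa\in\mathbb R$ is a function
\[
v=\mathbf 1_J\,b\,f^{-1/2}e^{\ii S},\qquad S'=\kappa f/\sigma,\qquad\sup|b|+\Var b\le1,
\]
with $S$ real. We call $a$ its radius. If $z\in J$ and $h=\dist(z,\partial J)$, then $f^2\asymp ah$ and $\sigma\ge h$.

\begin{lemma}\label{lem:atoms}
Let $u=u_l^{k,n}$ have radius $a$. Then $u=\sum_jw_jv_j$ in $L^2$, where $w_j\ge0$ and the $v_j$ are atoms whose radii $a_j$ and rates $\kappa_j$ satisfy
\[
|\kappa_j|a_j\le\lambda a,\qquad\sum_jw_j\big(1+(a/a_j)^{1/6}\big)\lesssim1 .
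\]
\end{lemma}

\begin{proof}
For $l=0$, $u$ is a constant multiple of an atom of rate zero. Let $l\ge1$, $J=[c-a,c+a]$ and $S'=\lambda f/\sigma$. We first show that on $J$,
\begin{equation}\label{eq:exact}
u=f^{-1/2}\operatorname{Re}(be^{\ii S}),\qquad\sup|b|+\Var b\lesssim1 .
\end{equation}
This gives two atoms of rates $\pm\lambda$. We then split the tails of $u$ into atoms of rate zero. By symmetry it is enough to consider $z\ge c$.

Put $z_+=c+a$ and $z=z_+-h$ with $0<h\le a$. Since $1+z_+\ge2a$, we have $\sigma\asymp(1+z_+)(1-z_++h)$. Hence
\[
hS'(z)\asymp\Lambda(h):=\frac{\lambda a^{1/2}h^{3/2}}{(1+z_+)(1-z_++h)} .
\]
The function $h^{-1/2}\Lambda(h)$ is nondecreasing. By Lemma~\ref{lem:basic}(i), $\Lambda(a/2)\asymp\lambda a^2/(1-c^2)\gtrsim1$. So for a small absolute constant $\varepsilon_0$, fixed in Step 2, there is $h_0\le a/2$ with $\Lambda(h_0)=\varepsilon_0$. Monotonicity gives
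\begin{equation}\label{eq:Lambda}
\int_{h_0}^a\frac{\mathrm dh}{h\Lambda}\le\frac2{\varepsilon_0},\qquad\int_0^{h_0}\Lambda\,\frac{\mathrm dh}h\le2\varepsilon_0,\qquad\int_0^{h_0}\Lambda^2\,\frac{\mathrm dh}h\le\varepsilon_0^2 .
\end{equation}
Write $z_0=z_+-h_0$.

\emph{Step 1: the interval $[c,z_0]$.} Regard $U=f^{1/2}u$ as a function of $S$. Equation \eqref{eq:ode} becomes
\[
U_{SS}+(1+V)U=0,\qquad V=\lambda^{-2}f^{-3/2}\cD^2f^{-1/2}.
\]
From $|f'|\lesssim f/h$, $|f''|\lesssim f/h^2$ and $|\sigma'|\le2\sigma/h$ we get $|V|\lesssim\Lambda^{-2}$. Thus $\int|V|\dd S\lesssim1$ on this interval, by \eqref{eq:Lambda}.

Put $b=e^{-\ii S}(U-\ii U_S)$. Then $U=\operatorname{Re}(be^{\ii S})$ and $|b_S|=|VU|\le|V||b|$. By Gronwall's inequality, $\sup|b|+\Var b\lesssim\inf|b|$. Moreover,
\[
U_S=\frac{\cD u}{\lambda f^{1/2}}+O(|U|/\Lambda).
\]
For $a/2\le h\le a$ this gives $|b|^2\lesssim au^2+(\cD u)^2/(\lambda^2a)$. Averaging over that range and using Lemma~\ref{lem:basic}(ii), we find $\inf|b|\lesssim1$. This proves \eqref{eq:exact} on $[c,z_0]$, and also
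\begin{equation}\label{eq:data}
|u(z_0)|\lesssim(ah_0)^{-1/4},\qquad|\cD u(z_0)|\lesssim\lambda(ah_0)^{1/4}.
\end{equation}

\emph{Step 2: the interval $[z_0,z_+]$.} On $[z_+,1)$ we have $\cD(u\cD u)=(\cD u)^2-Qu^2\ge0$, and $u\cD u$ vanishes at $1$. Hence $u\cD u\le0$ on $[z_+,1]$, and $|u|$ is nonincreasing there.

Let $z_*$ be the largest zero of $\cD u$ in $[z_0,z_+]$, with $z_*=z_0$ if there is none. Since $u\cD u\le0$ at $z_+$, the function $u$ is monotone and $|u|$ is nonincreasing on $[z_*,z_+]$.

Let $u_{\max}$ be the maximum of $|u|$ on $[z_0,z_+]$. The function $Q/\sigma\asymp\lambda^2ah/\sigma$ is comparable to a nondecreasing function of $h$. Therefore
\begin{equation}\label{eq:edge}
\int_z^{z_+}|(\cD u)'|=\int_z^{z_+}\frac{Q|u|}\sigma\lesssim u_{\max}\frac{\lambda^2ah^2}{\sigma(z)}\qquad(z_0\le z<z_+).
\end{equation}
It follows that $|u'|\lesssim u_{\max}\Lambda^2/h$ on $(z_0,z_*)$, with a constant independent of $\varepsilon_0$. By \eqref{eq:Lambda}, we can fix $\varepsilon_0$ so that the variation of $u$ on $[z_0,z_*]$ is at most $u_{\max}/2$. Then $u_{\max}\le2|u(z_0)|$, and
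\[
\sup|u|+\Var u\lesssim(ah_0)^{-1/4}\quad\text{on }[z_0,z_+].
\]
On this interval $f^{1/2}$ is monotone and $\lesssim(ah_0)^{1/4}$, and $\Var S\lesssim1$ by \eqref{eq:Lambda}. So \eqref{eq:exact} holds here with $b=f^{1/2}ue^{-\ii S}$. The jumps of $b$ between the pieces are bounded, and \eqref{eq:exact} holds on all of $J$.

\emph{Step 3: the tail $(z_+,1]$.} Since $\sigma(z_0)\asymp\lambda a^{1/2}h_0^{3/2}$, the bounds \eqref{eq:data} and \eqref{eq:edge} give $|\cD u(z_+)|\lesssim\lambda(ah_0)^{1/4}$. Let $h_0\le x\le1-z_+$. On $[z_+,z_++x]$ we have $|Q|\ge2\lambda^2a(z-z_+)$ and $\sigma\le\sigma(z_0)+4x\le5\sigma(z_0)x/h_0$. On the tail, $|u|$ is nonincreasing and so $u$ does not change sign. Hence
\[
|\cD u(z_+)|=\int_{z_+}^1\frac{|Qu|}\sigma\gtrsim|u(z_++x)|\,\lambda(ah_0)^{1/2}\frac x{h_0}.
\]
Together with Step 2, this shows that
\[
|u(z_++x)|\lesssim(ah_0)^{-1/4}\min(1,h_0/x)\qquad(0<x\le1-z_+).
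\]

Split the tail into the intervals $[z_++2a_j,z_++4a_j]$, where $a_j=2^{-j-2}(1-z_+)$ and $j\ge0$. On each of them $u$ is monotone. Its restriction is therefore $w_j$ times an atom of radius $a_j$ and rate zero, with
\[
w_j\lesssim a_j^{1/2}(ah_0)^{-1/4}\min(1,h_0/a_j)\le\min\big\{(a_j/a)^{1/4},(a/a_j)^{1/2}\big\}.
\]
The required sum is bounded by geometric series.
\end{proof}

\subsection{Interaction of Two Atoms}

In this subsection $v_1,v_2$ are atoms, with data $J_i,c_i,a_i,f_i,\kappa_i$. For $z$ in the interior of $J_1\cap J_2$, put $h_i=\dist(z,\partial J_i)$, $h_-=\min(h_1,h_2)$ and $h_+=\max(h_1,h_2)$. The next lemma says that a combination of $f_1$ and $f_2$ cannot be both large and flat, even when $J_1$ and $J_2$ nearly coincide.

\begin{lemma}\label{lem:jet}
There is an absolute constant $C_0$ such that every $F=\kappa_1f_1+\kappa_2f_2$ satisfies
\[
|F(z)|\le C_0\Big(\frac{h_+}{h_-}\Big)^2\sum_{j=2}^4h_-^j|F^{(j)}(z)| .
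\]
\end{lemma}

\begin{proof}
Fix $z$, assume $h_1\le h_2$, and denote the sum by $\Xi$. We can write $f_i(z+h_1x)=f_i(z)P_i(x)^{1/2}$, where
\[
P_i(x)=(1+p_ix)(1-p_i'x)=1+r_ix-t_ix^2,\qquad p_i,p_i'>0,\quad\max(p_i,p_i')=h_1/h_i .
\]
Then $|r_i|,t_i\le1$. The discriminants $E_i=r_i^2+4t_i=(p_i+p_i')^2$ satisfy $E_1\ge1$ and $E_2\ge(h_1/h_2)^2$. Also $(P_i^{1/2})''=-\frac14E_iP_i^{-3/2}$.

Write $F(z+h_1x)=\sum_ig_iE_i^{-1}P_i(x)^{1/2}$ with real $g_i$. Its second derivative in $x$ is $-\frac14$ times
\[
(g_1+g_2)P_2^{-3/2}+g_1\big(P_1^{-3/2}-P_2^{-3/2}\big).
\]
The first three Taylor coefficients of this function at $0$ are $O(\Xi)$. Since
\[
P_i^{-3/2}=1-\tfrac32r_ix+\big(\tfrac32t_i+\tfrac{15}8r_i^2\big)x^2+O(x^3),
\]
we find in turn that $g_1+g_2$, $g_1(r_1-r_2)$ and $g_1(t_1-t_2)$ are $O(\Xi)$. Hence $g_1(E_2-E_1)=O(\Xi)$. The lemma follows from
\[
F(z)=E_2^{-1}\big(g_1+g_2+g_1(E_2-E_1)/E_1\big).\qedhere
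\]
\end{proof}

\begin{proposition}\label{prop:pair}
For every $\xi>0$ and every interval $I\subset[-1,1]$,
\begin{equation}\label{eq:pair1}
\Big|\int_Iv_1v_2e^{\ii\xi z}\dd z\Big|\lesssim\big(\xi\max(a_1,a_2)\big)^{-1/6}+\xi^{-1/10}.
\end{equation}
If $\xi\sigma\ge2(|\kappa_1|a_1+|\kappa_2|a_2)$ on $I$, then also
\begin{equation}\label{eq:pair2}
\Big|\int_Iv_1v_2e^{\ii\xi z}\dd z\Big|\lesssim(\xi^2a_1a_2)^{-1/6}.
\end{equation}
\end{proposition}

\begin{proof}
We may assume that $I\subset J_1\cap J_2$. Integration by parts removes the amplitudes of bounded variation. It is then enough to bound $\int Ae^{\ii\Phi}$ over every subinterval of $I$, where
\[
A=(f_1f_2)^{-1/2},\qquad\Phi'=G/\sigma,\qquad G=\xi\sigma+\kappa_1f_1+\kappa_2f_2 .
\]
The functions $A$, $G$, $h_i$ and the derivatives of $A$ and $G$ are semialgebraic, jointly in $z$ and all parameters. We use uniform finiteness for semialgebraic families \cite{vdD}. It says that a set defined by a fixed list of inequalities between such functions is a union of $O(1)$ intervals, and that such a function has $O(1)$ intervals of monotonicity, uniformly in the parameters.

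Call an interval $K\subset I$ \emph{short} if $|K|\le\dist(K,\partial J_i)$ for $i=1,2$. On a short interval, $h_i$, $f_i$ and $\sigma$ vary by bounded factors. Its \emph{mass} therefore satisfies
\begin{equation}\label{eq:mass}
\delta:=\int_KA\asymp|K|\,(a_1a_2h_1h_2)^{-1/4},\qquad\text{where }|K|\le h_i\le a_i .
\end{equation}
Put $\Omega(K)=|K|\sup_K|\Phi'|$.

\emph{Step 1: reduction to short intervals.} Let $\delta_0>0$, and suppose that
\begin{equation}\label{eq:goal}
\Omega(K)\gtrsim(\delta/\delta_0)^2\quad\text{for every short interval $K$ of mass }\delta\ge\delta_0 .
\end{equation}
We claim that the integral is then $O(\delta_0)$. The set where $|\Phi'|>A/\delta_0$ splits into $O(1)$ intervals on which $A/\Phi'$ is monotone. Each contributes $O(\delta_0)$, by integration by parts.

The complement also consists of $O(1)$ intervals. Let $K'$ be one of them and let $K$ be its middle third, which is short. As $f_i^2$ is concave and nonnegative,
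\[
f_i(z)^2\ge\frac{\dist(z,\partial K')}{|K'|}\sup_{K'}f_i^2\qquad(z\in K').
\]
Hence $\int_{K'}A\lesssim|K'|(\sup_{K'}f_1\sup_{K'}f_2)^{-1/2}\lesssim\int_KA=\delta$. On $K$ we have $|\Phi'|\le A/\delta_0$, so $\Omega(K)\lesssim\delta/\delta_0$. With \eqref{eq:goal} this forces $\delta\lesssim\delta_0$, and the claim follows.

Now let $K$ be any short interval, and put $\eta=1/(4C_0)$.

\emph{Step 2: the case $h_+\le\eta$ throughout $K$.} Apply Lemma~\ref{lem:jet} to $F=G-\xi\sigma$. Since $\sigma''=-2$,
\[
\xi\sigma\le|G|+2C_0\xi h_+^2+C_0(h_+/h_-)^2\sum_{j=2}^4h_-^j|G^{(j)}| .
\]
Here $2C_0h_+^2\le h_+/2\le\sigma/2$. So at each point of $K$, some $j\in\{0,2,3,4\}$ satisfies
\[
h_-^j|G^{(j)}|\gtrsim\xi\sigma(h_-/h_+)^2 .
\]
By uniform finiteness, a single $j$ works on a subinterval of length $\gtrsim|K|$. The mean value theorem for $j$th differences on that subinterval gives
\[
\sup_K|G|\gtrsim\xi\sigma\Big(\frac{h_-}{h_+}\Big)^2\Big(\frac{|K|}{h_-}\Big)^4=\frac{\xi\sigma|K|^4}{(h_1h_2)^2}.
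\]
Using \eqref{eq:mass}, we conclude that
\begin{equation}\label{eq:caseA}
\Omega(K)\gtrsim\frac{\xi|K|^5}{(h_1h_2)^2}\asymp\xi\delta^6\frac{(a_1a_2)^{3/2}}{|K|(h_1h_2)^{1/2}}\ge\xi\max(a_1,a_2)\,\delta^6 .
\end{equation}

\emph{Step 3: the remaining case.} After relabeling, $h_2\ge\eta/2$ on $K$. So $f_2\asymp1$ and $\sigma\asymp1$ there. Substitute $z=c_1+a_1\sin t$. Then $K$ corresponds to an interval in $[-\pi/2,\pi/2]$ of length $\tau=\int_K\mathrm dz/f_1$, on which $f_1=a_1\cos t$. We have $|K|\le a_1\tau$, and the Cauchy--Schwarz inequality gives $\delta^2\lesssim\tau|K|$.

With $w=\kappa_1a_1$, define for all real $t$
\[
P(t)=\big(\xi\sigma(z)+w\cos t\big)^2-\kappa_2^2\big(a_2^2-(z-c_2)^2\big).
\]
This is a trigonometric polynomial of degree four, and its coefficient of $e^{4\ii t}$ is $\xi^2a_1^4/16$. Also $P(0)-P(\pi)=4\xi w\sigma(c_1)$, and concavity gives $\sigma(c_1)\ge\frac12\max_{J_1}\sigma\gtrsim1$. Hence
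\[
\sup_{\mathbb R}|P|\gtrsim\xi a_1^4(\xi+|w|).
\]
Lagrange interpolation at nine equally spaced points shows that the supremum of $|P|$ over any interval of length $\tau\le\pi$ is $\gtrsim\tau^8\sup_{\mathbb R}|P|$.

On $K$ we have the factorization $P=G\cdot(2\xi\sigma+2w\cos t-G)$. So either $\sup_K|G|\ge\xi$, or $|P|\le3(\xi+|w|)|G|$ on $K$. In both cases $\sup_K|G|\gtrsim\xi a_1^4\tau^8$. Therefore
\begin{equation}\label{eq:caseB}
\Omega(K)\gtrsim\xi|K|a_1^4\tau^8\ge\xi|K|^5\tau^4\gtrsim\xi\delta^{10}.
\end{equation}
By \eqref{eq:caseA} and \eqref{eq:caseB}, condition \eqref{eq:goal} holds with $\delta_0$ equal to the right side of \eqref{eq:pair1}. This proves \eqref{eq:pair1}.

\emph{Step 4: proof of \eqref{eq:pair2}.} The extra hypothesis gives $\Phi'\ge\xi/2$ on $I$. By \eqref{eq:mass}, $\delta^2\lesssim|K|(a_1a_2)^{-1/2}$. So \eqref{eq:goal} holds with $\delta_0=(\xi^2a_1a_2)^{-1/4}$. In addition, $\int A\le\pi$ by the Cauchy--Schwarz inequality. The integral is thus $\lesssim\min(1,\delta_0)\le\delta_0^{2/3}$.
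\end{proof}

\subsection{End of the Proof}

Let $c_i,a_i$ again denote the centers and radii of $u_1,u_2$. Put $a=\max(a_1,a_2)$ and $X=\omega\xi$. We may assume $X\ge1$, and we have $\xi\ge X/2$ because $\omega\le2$.

Expand both functions by Lemma~\ref{lem:atoms} and apply \eqref{eq:pair1} to each pair of atoms. Bound the larger of the two radii from below by the radius of the atom that comes from the function of radius $a$. Summing gives
\[
\cI(\xi)\lesssim(\xi a)^{-1/6}+X^{-1/10}.
\]
If $a\ge\omega X^{-2/5}$, the first term is at most $X^{-1/10}$. If $a\ge X/(16B)$, it is $\lesssim(B/X^2)^{1/6}$. It remains to treat the case
\[
a<\omega X^{-2/5}\qquad\text{and}\qquad a<X/(16B).
\]

By Lemma~\ref{lem:basic}(ii), the $L^2$ norm of $u_i$ on $Z_i=\{|z-c_i|\ge\omega/4\}$ is $\lesssim a/\omega\le X^{-2/5}$. So any subset of $Z_1\cup Z_2$ contributes $O(X^{-2/5})$ to the integral. If $|c_1-c_2|\ge\omega/2$, these two sets cover $[-1,1]$ and we are done.

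Otherwise $\omega=\max_i(1-|c_i|)\le1$, and $1-|c_i|\ge\omega/2$ for both $i$. The complement of $I=\{|z|\le1-\omega/4\}$ then lies in $Z_1$. On $I$ we have $\xi\sigma\ge X/4>4Ba$. By Lemma~\ref{lem:atoms}, every pair of atoms therefore satisfies the hypothesis of \eqref{eq:pair2}. Summing again,
\[
\cI(\xi)\lesssim(\xi^2a_1a_2)^{-1/6}+X^{-2/5}.
\]
Lemma~\ref{lem:basic}(i) gives $a_1a_2\ge\omega/(2B)$, so $\xi^2a_1a_2\ge X^2/(2B)$. This proves Theorem~\ref{thm:decay}.\qed

\end{document}
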